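# On the minimax price of ignoring correlation between units when nuisance functions are Hölder smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects are often estimated as if study units were independent when they are not. We determine when this costs accuracy for a counterfactual mean whose propensity score and outcome regression have known Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates. We assume bounded outcomes, overlap, a covariate density bounded above and below, and no interference or confounding across units. Each unit may be correlated with $n^{o(1)}$ others, along a graph that may depend on the covariates. Among all estimators that are not given the graph, the minimax error is $n^{-\min(1/2,\kappa)+o(1)}$, where
$$\kappa=\frac{\beta}{d}+\frac{\alpha}{d+\alpha+\beta}.$$
The lower bound requires only that treatments may be correlated within clusters of three. Comparing with an estimator that uses the graph, we find that ignoring correlation costs a power of $n$ exactly when $(\alpha+\beta)(d+2\beta)<d^2$. For $\alpha=\beta$ and neighborhoods of bounded size, it raises the smoothness threshold for root-$n$ estimation from $d/4$ to $(\sqrt5-1)d/4$.

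## 1 Introduction

Cross-fitting trains nuisance functions on one part of a sample and evaluates them on another (Chernozhukov et al., 2018). When units are correlated, the parts are no longer independent. Several authors have therefore built folds that respect the correlation structure of clusters (Chiang et al., 2022), networks (Emmenegger et al., 2025) and time series (Semenova et al., 2023). Such folds discard data, and they require the analyst to know which units are correlated.

Balkus, Laith and Hejazi (2026) argue that this effort is usually wasted. They recommend *as-independent* cross-fitting, in which folds are drawn at random. Their analysis concerns one term of the estimation error, the empirical process term centered conditionally on the training fold. They expect it to extend to the double cross-fitting of Newey and Robins (2018).

Their recommendation raises a question about the total error. Can an analyst who ignores the correlation structure estimate a causal effect as accurately as one who knows it?

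Recent work addresses particular procedures. Cao and Leung (2025) and Chen and Chiang (2026) dispense with special folds under stability or complexity conditions on the learner. Gradina (2026) chooses folds to minimize variance. Yu, Zhao and Liu (2026) show that conventional folds can be biased under interference, and Kandiros, Harshaw and Sävje (2026) give a minimax theory for experiments on a known interference network. These works do not bound the performance of all procedures that ignore correlation. Interference is also a different mechanism from correlation, and we exclude it here.

For independent units there is a sharp benchmark. Let the propensity score and outcome regression have smoothness $\alpha$ and $\beta$ in $d$ covariates. Root-$n$ estimation is possible if $\alpha+\beta>d/2$ and impossible if $\alpha+\beta<d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). The familiar product-rate condition, applied with rate-optimal learners, asks for more, namely $\alpha\beta>d^2/4$. Double cross-fitting was introduced to narrow this gap (Newey and Robins, 2018; McClean et al., 2024).

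**Contribution.** We find the corresponding benchmark for correlated units, under Assumptions 1–3 below. These allow $n^{o(1)}$ neighbors per unit, along a graph that may depend on the covariates, and they rule out interference and confounding across units. Theorem 1 gives the minimax exponent of as-independent estimation for all $\alpha,\beta>0$ and all $d$. Knowing the graph improves this exponent if and only if
$$(\alpha+\beta)(d+2\beta)<d^2 .$$
When the reverse strict inequality holds, a new estimator that ignores the graph is asymptotically equivalent to the oracle one-step estimator. For $\alpha=\beta$ and neighborhoods of bounded size, the thresholds compare as follows.

| Setting | Threshold on $\beta/d$ for root-$n$ error |
|---|---|
| Independent units, product-rate condition | $1/2$ |
| Independent units, best estimator | $1/4$ |
| Correlated units, graph used (Theorem 1) | $1/4$ |
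| Correlated units, graph ignored (Theorem 1) | $(\sqrt5-1)/4\approx0.309$ |

The loss occurs even when covariates are independent and uniform, outcomes are conditionally independent, and only the treatments are correlated. Section 2 proves these results. Section 3 applies them to clustered, network, spatial and time series data, and Section 4 discusses their limits.

## 2 Minimax theory

### 2.1 Setup

We observe $X_i=(L_i,A_i,Y_i)\in[0,1]^d\times\{0,1\}\times[-1,1]$ for $i=1,\dots,n$. Write $\mathbf L$ and $\mathbf A$ for the vectors of all covariates and all treatments. Let $g$ be the propensity score and $\mu$ the outcome regression among the treated. The target is the counterfactual mean $\psi=\mathbb E\mu(L_1)$. The oracle one-step estimator is
$$\mathsf P_nf=\frac1n\sum_{i=1}^n\Big[\mu(L_i)+\frac{A_i\{Y_i-\mu(L_i)\}}{g(L_i)}\Big].$$

Fix $\alpha,\beta>0$, $c_0\in(0,1/3]$ and $C_0\ge1$. Let $\mathcal H^\alpha$ be the Hölder ball of order $\alpha$ and radius $C_0$ on $[0,1]^d$. Put
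$$s=\alpha+\beta,\qquad \kappa=\frac\beta d+\frac{\alpha}{d+s}=\frac{s(d+\beta)}{d(d+s)} .$$
Constants $c,C$ may depend on these fixed quantities. Bounds are for large $n$ and are uniform over the model. An event is *overwhelming* if its probability is $1-O(n^{-p})$ for every $p$.

The *neighborhood* of a unit in a graph consists of the unit and those adjacent to it. A graph is a *dependency graph* for $Z_1,\dots,Z_n$ if each $Z_i$ is independent of the family of variables outside its neighborhood.

If neighborhoods have size at most $D$, the graph can be colored with $D$ colors, and variables of one color are mutually independent (cf. Janson, 2004). Suppose that $|Z_i|\le1$ and $\sum_i\operatorname{Var}Z_i\le v$. Bernstein's inequality within each color gives
$$\mathbb P\Big(\Big|\sum_i(Z_i-\mathbb EZ_i)\Big|>x\Big)\le2D\exp\Big\{-\frac{x^2}{2D^2(v+x)}\Big\}.\tag{1}$$

### 2.2 Main Theorem

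The model is defined by three assumptions, in which $D=D_n$ may grow with $n$.

**Assumption 1 (Regularity).** The covariates have a common density with values in $[c_0,1/c_0]$, and they have a dependency graph with neighborhoods of size at most $D$. Further, $g\in\mathcal H^\alpha$, $\mu\in\mathcal H^\beta$ and $c_0\le g\le1-c_0$.

**Assumption 2 (No interference or confounding across units).** For every $i$, $\mathbb E(A_i\mid\mathbf L)=g(L_i)$, and $\mathbb E(Y_i\mid\mathbf L,\mathbf A)=\mu(L_i)$ on $\{A_i=1\}$.

Thus both regressions remain correct after conditioning on the regressors of the other units.

**Assumption 3 (Local correlation).** There is a graph $G=G(\mathbf L)$, with neighborhoods of size at most $D$, that is a dependency graph for the treatments given $\mathbf L$. Given $(\mathbf L,\mathbf A)$, the outcomes of nonadjacent units are uncorrelated.

The graph may depend on the covariates, as it does when nearby or similar units are linked. The correlations along its edges are unrestricted.

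**Definition 1 (As-independent and graph-aware estimators).** An estimator is *as-independent* if it is a function of $X_1,\dots,X_n$ and of external randomization. It is *graph-aware* if it may also use $G$. Both kinds may depend on $\alpha,\beta,c_0,C_0$ and $D$. We write $\mathcal R_n^{\rm ind}$ and $\mathcal R_n^{\rm graph}$ for their minimax mean absolute errors under Assumptions 1–3.

The first class contains single, double and repeated cross-fitting with random folds and any learners that are not given $G$. It also contains the following estimator. We use piecewise polynomials of degree $\lceil\max(\alpha,\beta)\rceil$ on dyadic partitions of $[0,1]^d$, and call a cube of side $t$ in such a partition a *$t$-cell*.

**Definition 2 (Three-scale estimator).** Let $\ell\le h\le H$ be powers of $1/2$ within a factor of two of
$$\{(D\log n)^8/n\}^{1/d},\qquad n^{-\kappa/s},\qquad n^{-1/(d+s)},$$
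respectively.

1. Put $\tilde Y_i=Y_i$ if $A_i=1$. Otherwise let $\tilde Y_i$ be the least squares polynomial prediction at $L_i$ from the treated units in the same $\ell$-cell, using a pseudoinverse if needed.
2. Let $K$ and $\bar K$ be the $n\times n$ least squares projection matrices onto piecewise polynomials on $h$-cells and on $H$-cells. Put $\hat w_i=1/\max\{(\bar K\mathbf A)_i,c_0/2\}$.
3. Let $\hat\psi$ be the truncation to $[-3/c_0,3/c_0]$ of
$$\frac1n\sum_{i=1}^n\Big[\tilde Y_i+\hat w_i\{A_i-(K\mathbf A)_i\}\{\tilde Y_i-(K\tilde Y)_i\}\Big].\tag{2}$$

The first term of (2) is a local imputation, as in matching (Abadie and Imbens, 2006). The second is a weighted product of residuals, as in Robinson (1988). The propensity score enters twice, at two different resolutions, and this permits the optimal rate.

We need three lemmas. For vectors in $\mathbb R^n$, products are coordinatewise, $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. The norms $|x|_1$ and $|x|_\infty$ are unnormalized. The first lemma uses the neighborhood deletion argument of Stein's method (see Chen and Shao, 2004).

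**Lemma 1 (Stable weights).** *Let $\mathbf A\in\{0,1\}^n$ have a dependency graph with neighborhoods of size at most $D$, and put $u=\mathbf A-\mathbb E\mathbf A$. Let $F:\{0,1\}^n\to\mathbb R^n$ satisfy $|F|_\infty\le b_0$. Suppose that changing one treatment changes $F$ by at most $b_0$ in $|\cdot|_1$ and by at most $b_1$ in $|\cdot|_\infty$. Then*
$$\mathbb E|\langle u,F(\mathbf A)\rangle|\le Db_1+b_0\sqrt{2D/n}.$$

*Proof.* Put $Z(\mathbf A)=\langle u,F(\mathbf A)\rangle$. Changing one treatment changes $Z$ by at most $2b_0/n$. Let $\mathbf A^i$ be $\mathbf A$ with the neighborhood of $i$ set to zero. It is independent of $u_i$, so
$$\mathbb EZ^2=\frac1n\sum_i\mathbb E\big[u_i\{F_i(\mathbf A)Z(\mathbf A)-F_i(\mathbf A^i)Z(\mathbf A^i)\}\big]\le Db_1(\mathbb EZ^2)^{1/2}+\frac{2Db_0^2}{n}.$$
Solving this quadratic inequality gives the claim. ∎

The second lemma describes perturbations of a treatment law that hidden clusters can produce. Let $\Pi$ be a finite product of Bernoulli$(g_i)$ laws with $g_i\in[1/3,2/3]$. Call a law *admissible* if it has the same marginals as $\Pi$ and factors over disjoint clusters of at most three units. Let $\mathcal C$ be the convex hull of the admissible laws, and put
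$$\mathcal D=\{(Q^+-Q^-)/\Pi:\ Q^+,Q^-\in\mathcal C\}.$$
This is a convex, symmetric set of functions of the treatments. Call a function $\rho$ *degenerate* if $\Pi\rho=0$ and $\Pi(A_i\rho)=0$ for every $i$.

**Lemma 2 (Hidden clusters).** *For each integer $r\ge1$ there is a constant $C_r\ge2$ with the following properties.*

*(i) Let $\rho$ be degenerate, depend on at most $2r$ treatments, and satisfy $|\rho|\le1$. Then $(1+x\rho)\Pi\in\mathcal C$ for $|x|\le1/C_r$. In particular, $\rho\in C_r\mathcal D$.*

*(ii) Let $M$ be even, and let $B_1,\dots,B_M$ be disjoint, possibly empty, sets of at most $r$ units. Let $p_j,q_j$ be mean-zero functions of the treatments in $B_j$, bounded by one. Put $U=M^{-1}\sum_{j\ne j'}p_jq_{j'}$. For $0<\eta\le1/C_r$, there is $U'\in(C_r/\eta)\mathcal D$ with $\Pi|U-U'|\le C_r\eta^r$.*

*Proof.* (i) Expand $\rho$ in the orthogonal basis $u_\Omega=\prod_{i\in\Omega}(A_i-g_i)$. Only sets with $|\Omega|\ge2$ occur, and the absolute coefficients sum to at most a constant depending on $r$. For small $|x|$, the function $1+x\rho$ is therefore a convex combination of $1$ and of functions $1\pm u_\Omega$.

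Split $\Omega$ into parts $\Omega_j$ of size two or three. Draw signs $\sigma_j$ uniformly subject to $\prod_j\sigma_j=\pm1$. Then
$$1\pm u_\Omega=\mathbb E_\sigma\prod_j(1+\sigma_ju_{\Omega_j}).$$
Each product on the right is the density of an admissible law with respect to $\Pi$.

(ii) For a uniform random permutation $\pi$ of $\{1,\dots,M\}$, write
$$Z(x)=\mathbb E_\pi\prod_{j=1}^{M/2}\big(1+x\,p_{\pi(2j-1)}q_{\pi(2j)}\big)=\sum_{t=0}^{M/2}x^tU_t .$$
Each $p_jq_{j'}$ with $j\ne j'$ is degenerate, and the factors involve disjoint sets of units. By (i), $Z(x)\Pi\in\mathcal C$ for small $|x|$, so $Z(x)-1\in\mathcal D$.

We have $U_1=MU/\{2(M-1)\}$. In general, $U_t$ is $\binom{M/2}{t}$ times an average of $\binom{M}{2t}$ terms, one for each choice of $2t$ of the sets $B_j$. Each term is bounded by one and is centered in each set it involves, so the terms are orthogonal. By Vandermonde's identity,
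$$\Pi U_t^2\le\binom{M/2}{t}^2\Big/\binom M{2t}\le1 .$$

Choose $a_0,\dots,a_r$ with $\sum_ja_j(j/r)^t=\mathbb 1\{t=1\}$ for $t=0,\dots,r$. The function $\sum_ja_j\{Z(\eta j/r)-1\}$ lies in $(\sum_j|a_j|)\mathcal D$. It differs from $\eta U_1$ by at most $2\eta^{r+1}\sum_j|a_j|$ in $L^2(\Pi)$. Rescale, and enlarge $C_r$. ∎

The third lemma is the key to the lower bound. Consider finitely many units with fixed covariates and a function $\phi$ with $|\phi|\le1$. Take finitely many sets $B$, each containing at most $r$ units. Take functions $\varphi_B$ that vanish outside $B$ and sum to one on the support of $\phi$. For $|a|\le1/4$ and $\tau>0$, put
$$g=\tfrac12e^{a\phi},\qquad \mu=b\phi+t\phi^2+\tau\sum_B\varphi_B(\xi_B\phi+\xi'_B\phi^2).\tag{3}$$
The $\xi_B,\xi_B'$ are independent, with density $\varpi(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$. The score $\lambda=-\varpi'/\varpi$ has moments of all orders.

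Let $\Pi$ be the mass function of independent treatments with means $g_i=g(L_i)$. Let
$$\Lambda=\prod_i\tfrac12\{1+A_iY_i\mu(L_i)\}$$
be the conditional likelihood of outcomes $Y_i\in\{-1,1\}$. With $\phi_i=\phi(L_i)$, define
$$S=\partial_a\log\Pi=\sum_i\phi_i\frac{A_i-g_i}{1-g_i},$$
and let $S_B$ be the same sum restricted to the units in $B$.

**Lemma 3 (Moving a derivative onto the treatments).** *There are functions $v_B,\rho_B,\rho'_B$ of the treatments in $B$ such that*
$$(\partial_a\partial_b-\partial_t)\,\mathbb E_\xi[\Pi\Lambda]=\tau^{-1}\,\mathbb E_\xi[T\,\Pi\Lambda],$$
*where*
$$T=\sum_B\Big[\lambda(\xi_B)\{(S-S_B)v_B+\rho_B\}+\lambda(\xi'_B)\rho'_B\Big].\tag{4}$$
*These functions have mean zero, are bounded by a constant depending only on $r$, and vanish if $B$ contains no unit. Moreover, $\rho_B$ and $\rho'_B$ are degenerate.*

*Proof.* Let $\dot\Lambda_B$ and $\dot\Lambda'_B$ be the derivatives of $\Lambda$ when $\mu$ moves in the directions $\varphi_B\phi$ and $\varphi_B\phi^2$. Since the $\varphi_B$ sum to one,
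$$(\partial_a\partial_b-\partial_t)(\Pi\Lambda)=\Pi\sum_B(S\dot\Lambda_B-\dot\Lambda'_B).\tag{5}$$

Fix $B$. Let $E_0$ be the indicator that no unit of $B$ is treated, divided by the probability of that event. For $i\in B$, define $E_i$ in the same way from the event that $i$ is the only treated unit of $B$. The likelihood $\Lambda$ depends on $\mu$ only through its values at treated units. Hence
$$E_0\dot\Lambda_B=E_0\dot\Lambda'_B=0,\qquad E_i(\phi_i\dot\Lambda_B-\dot\Lambda'_B)=0.\tag{6}$$

Define
$$v_B=1-E_0,\qquad \rho_B=S_B-\sum_{i\in B}g_i\phi_i(E_i-E_0),\qquad \rho_B'=-v_B+\sum_{i\in B}g_i(E_i-E_0).$$
All three have mean zero, and they are bounded because $g_i\in[1/3,2/3]$. For $i,j\in B$, under $\Pi$,
$$\mathbb E(A_jS_B)=g_j\phi_j,\qquad \mathbb E(A_jE_0)=0,\qquad\mathbb E(A_jE_i)=\mathbb 1\{i=j\}.$$
It follows that $\rho_B$ and $\rho_B'$ are degenerate. By (6),
$$S\dot\Lambda_B-\dot\Lambda'_B=\{(S-S_B)v_B+\rho_B\}\dot\Lambda_B+\rho'_B\dot\Lambda'_B .$$
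Neither $\Pi$ nor the coefficients on the right depend on $\xi,\xi'$. Also $\dot\Lambda_B=\tau^{-1}\partial_{\xi_B}\Lambda$ and $\dot\Lambda'_B=\tau^{-1}\partial_{\xi'_B}\Lambda$. Substitute into (5) and integrate by parts against $\varpi$. ∎

We can now state the main result.

**Theorem 1 (The price of ignoring correlation).** *Let Assumptions 1–3 hold with $3\le D=n^{o(1)}$.*

*(a) The minimax error of as-independent estimators is*
$$\mathcal R_n^{\rm ind}=n^{-\min(1/2,\,\kappa)+o(1)}.$$
*The lower bound holds already when the covariates are independent and uniform, the outcomes are independent given $(\mathbf L,\mathbf A)$, and $G$ consists of disjoint clusters of at most three units.*

*(b) For some $\nu>0$, the estimator of Definition 2 satisfies*
$$\mathbb E|\hat\psi-\mathsf P_nf|\le n^{-\kappa+o(1)}+Cn^{-1/2-\nu}.$$

*(c) For graph-aware estimators,*
$$cn^{-1/2}\le\mathcal R_n^{\rm graph}\le C\sqrt{D^3/n}+n^{-s/d+o(1)}.$$

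*Consequently, $\mathcal R^{\rm ind}_n/\mathcal R^{\rm graph}_n$ is at least a positive power of $n$ if $(\alpha+\beta)(d+2\beta)<d^2$, and is $n^{o(1)}$ otherwise.*

The exponent has an informal explanation. A Hölder function can carry bumps of height about $n^{-\beta/d}$ at the spacing of the data. A bump in $\mu$ is invisible when no unit under it is treated. We may therefore correlate its visibility with another unit's treatment, with a sign matched to the bump, without altering any propensity score. To an analyst who knows neither the bumps nor the clusters, this resembles a spillover of size $n^{-\beta/d}$. Among the $nh^d$ units in a cell of side $h$, such spillovers can conceal an alignment of size $h^s$ between $g$ and $\mu$ whenever $h^s\le n^{-\beta/d}/(nh^d)$. Equality gives $h^s=n^{-\kappa}$.

We prove (b), then the lower bounds, then the upper bound in (c).

#### Proof of (b) and of the upper bound in (a)

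*Step 1: the design.* Write $m=n\ell^d$, $N=nh^d$ and $\bar N=nH^d$. Then $m=n^{o(1)}$ and $N\asymp H^{-\alpha}\asymp n^{\alpha/(d+s)}$.

For a cell $Q$, let $b_Q$ be the vector of monomials in coordinates that rescale $Q$ to the unit cube. The expectation of
$$(n|Q|)^{-1}\sum_{L_i\in Q}b_Q(L_i)b_Q(L_i)^\top$$
has eigenvalues between two positive constants. Apply (1) entrywise. With overwhelming probability, the matrix itself has the same property for every cell of the three partitions. We condition on such an $\mathbf L$ and regard $g,\mu$ as vectors.

Each cell now contains of order $n|Q|$ units. The symmetric matrices $K$ and $\bar K$ are block diagonal, with entries $O(1/N)$ and $O(1/\bar N)$. They are therefore bounded on $|\cdot|_1$ and on $|\cdot|_\infty$, and they map $|\cdot|_1$ to $|\cdot|_\infty$ with norm $O(1/N)$. Since they reproduce Taylor polynomials,
$$|g-Kg|_\infty\le Ch^\alpha,\qquad|g-\bar Kg|_\infty\le CH^\alpha,\qquad|\mu-K\mu|_\infty\le Ch^\beta.$$
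Changing one treatment changes $\hat w$ by $O(1/\bar N)$ in $|\cdot|_\infty$ and by $O(1)$ in $|\cdot|_1$.

Call an $\ell$-cell *good* if its Gram matrix, restricted to treated units and normalized as above, has least eigenvalue above a sufficiently small fixed constant. Let $\mathcal E$ be the event that all $\ell$-cells are good and $\min_i(\bar K\mathbf A)_i\ge c_0/2$. By overlap and (1), $\mathcal E$ is overwhelming. Since $|\mathsf P_nf|\le3/c_0$, truncation cannot increase the distance to $\mathsf P_nf$. The excluded events thus contribute $O(1/n)$, and it suffices to study (2) on $\mathcal E$.

*Step 2: a decomposition.* Write $\tilde Y=JY$. The matrix $J$ depends on $\mathbf A$, and its columns for untreated units vanish. On $\mathcal E$ its absolute row and column sums are bounded, so its operator norm is bounded. Put
$$u=\mathbf A-g,\qquad e=\mathbf A(Y-\mu),\qquad\Delta=J\mu-\mu.$$
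Then $\tilde Y=\mu+\Delta+Je$, $\mathbf A\Delta=0$ and $\mathbf A\,(Je)=e$.

Expression (2) equals $\langle W,\tilde Y\rangle$, where $W=1+(I-K)\{\hat w(I-K)\mathbf A\}$. Hence
$$\langle W,\tilde Y\rangle-\mathsf P_nf=\underbrace{\langle W-1,\mu\rangle}_{\text{imbalance}}+\underbrace{\langle W-\mathbf A\hat w,\Delta\rangle}_{\text{imputation error}}+\underbrace{\langle W-\mathbf A/g,Je\rangle}_{\text{outcome noise}} .$$
On $\mathcal E$ we have $\hat w\bar K\mathbf A=1$. Therefore, with a remainder bounded in $|\cdot|_\infty$,
$$W-\mathbf A\hat w=\hat w(\bar K-K)u-K\{\hat w(I-K)u\}+O(H^\alpha).\tag{7}$$

*Step 3: imbalance.* We have $\langle W-1,\mu\rangle=O(h^s)+\langle u,F_1\rangle$, where $F_1=(I-K)\{\hat w(I-K)\mu\}$. Lemma 1 applies with $b_0=Ch^\beta$ and $b_1=Ch^\beta/\bar N$. The mean absolute value of this term is at most
$$C\big(h^s+Dh^\beta/\bar N+h^\beta\sqrt{D/n}\big).\tag{8}$$

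*Step 4: imputation error.* Let $\Delta^\circ$ equal $\Delta$ on good cells and zero elsewhere. For every treatment vector, $|\Delta^\circ|_\infty\le C\ell^\beta$. Changing one treatment alters $\Delta^\circ$ in one cell only, hence by at most $Cm\ell^\beta$ in $|\cdot|_1$.

By (7), the second term equals $O(\ell^\beta H^\alpha)+\langle u,F_2\rangle$ on $\mathcal E$, where
$$F_2=(\bar K-K)(\hat w\Delta^\circ)-(I-K)(\hat wK\Delta^\circ).$$
By Step 1, Lemma 1 applies with $b_0=Cm\ell^\beta$ and $b_1=Cm\ell^\beta/N$. The contribution of this term is at most
$$C\ell^\beta\big(H^\alpha+Dm/N+m\sqrt{D/n}\big).\tag{9}$$

*Step 5: outcome noise.* The coordinates of $Ku$, $\bar Ku$ and $K(u/g)$ have second moments $O(D/N)$. Also $|\hat w-1/g|\le C(H^\alpha+|\bar Ku|)$ coordinatewise. Combine these facts with (7) and the identity
$$K\{\hat w(I-K)u\}=K(u/g)+K\{(\hat w-1/g)u\}-K(\hat wKu).$$
This gives $\mathbb E(\|W-\mathbf A/g\|^2\mathbb 1_{\mathcal E})\le C(H^{2\alpha}+D/N)$.

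Given $(\mathbf L,\mathbf A)$, the vector $e$ has mean zero by Assumption 2. Its covariance matrix has operator norm at most $D$ by Assumption 3. The third term therefore contributes at most
$$C\sqrt{D/n}\,\big(H^\alpha+\sqrt{D/N}\big).\tag{10}$$

*Step 6: exponents.* Every term of (8)–(10) that contains $\sqrt{D/n}$ is $O(n^{-1/2-\nu})$ for some $\nu>0$. The terms $h^s$, $\ell^\beta H^\alpha$ and $Dm\ell^\beta/N$ are $n^{-\kappa+o(1)}$. Finally,
$$h^\beta/\bar N\asymp n^{-\kappa-\beta(d-\alpha)/\{d(d+s)\}},$$
which is $O(n^{-\kappa})$ if $\alpha\le d$. If $\alpha>d$, use instead $1/\bar N\asymp n^{-s/(d+s)}$ and $s/(d+s)>1/2$.

This proves (b). Since $\mathbb E|\mathsf P_nf-\psi|\le C\sqrt{D/n}$, the upper bound in (a) follows.

#### Proof of the lower bounds

The bound $cn^{-1/2}$ holds for both classes of estimators. It follows from the usual two-point comparison of constant regressions $\mu=0$ and $\mu=n^{-1/2}$ with independent units.

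It remains to treat $\kappa<1/2$. We use two fuzzy hypotheses (Tsybakov, 2009), with bumps in both nuisance functions as in Robins et al. (2009). The scales $\ell$ and $h$ are chosen afresh.

*Step 1: scales.* Fix a small $\varepsilon>0$, on which constants may now depend. Put
$$r=\lceil2/\varepsilon\rceil,\qquad\ell=n^{-(1+\varepsilon)/d},\qquad 1/h=\big\lceil(n^{1+3\varepsilon}\ell^{-\beta})^{1/(d+s)}\big\rceil.$$
Then $h^s=n^{-\kappa-O(\varepsilon)}$ and $nh^d=n^{\alpha/(d+s)-O(\varepsilon)}$, where the implied constants do not depend on $\varepsilon$. Take $\varepsilon$ so small that $h^s\ge n^{-1/2}$ and $nh^d$ grows as a positive power of $n$. In particular, $\ell\le h$.

For a small constant $c_*$, put
$$\delta_a=c_*h^\alpha,\qquad\delta_b=c_*h^\beta,\qquad\delta=\delta_a\delta_b,\qquad\tau=c_*\ell^\beta.$$
Let $M$ be an even integer in $[2nh^d,4nh^d]$. The choice of $h$ gives
$$M\delta/\tau\le Cn^{-3\varepsilon}.\tag{11}$$

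Divide $[0,1]^d$ into $k=h^{-d}\le n$ cells of side $h$. Call the cubes $B=\ell j/2+[0,\ell)^d$, $j\in\mathbb Z^d$, *boxes*. They form $2^d$ tilings, according to the parity of $j$. Let $\{\varphi_B\}$ be a smooth nonnegative partition of unity, made of translates of one function, with $\varphi_B$ supported in $B$ and with derivatives of order $p$ of size $O(\ell^{-p})$.

Let the covariates be independent and uniform. Call $\mathbf L$ *regular* if each cell contains at most $M$ units and each box at most $r$. The first condition is overwhelming. The second fails with probability at most $C\ell^{-d}(n\ell^d)^{r+1}\le C/n$.

*Step 2: nuisance functions.* Fix a smooth nonzero $\phi_0$, compactly supported in $(0,1)^d$, with $|\phi_0|\le1$ and $\int\phi_0=0$. On each cell, let $\phi$ be the rescaled copy of $\phi_0$. Define $g$ and $\mu$ there by (3), using the boxes that meet the cell, with
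$$(a,b,t)=(\delta_ax,\ \delta_by,\ \delta z),\qquad(x,y,z)\in[-1,1]^3.$$
Each cell has its own parameter $\theta=(x,y,z,\xi,\xi')$.

Derivatives of order $p$ are $O(\delta_ah^{-p})$ for $g-1/2$, $O(\delta_bh^{-p})$ for $b\phi+t\phi^2$, and $O(\tau\ell^{-p})$ for the rest of $\mu$. All these functions vanish near cell boundaries. For small $c_*$, we therefore have $g\in\mathcal H^\alpha$, $\mu\in\mathcal H^\beta$, $g\in[1/3,2/3]$ and $|\mu|\le1/2$, whatever the parameters.

Fix a smooth probability density $\chi$ with compact support in $(-1,1)^3$. Put
$$\omega=\gamma(\partial_x\partial_y+\partial_z)\chi,$$
with $\gamma\in(0,1]$ so small that $|\omega|\le1/8$. Then $\int\omega=0$ and $\int z\omega=-\gamma$.

Fix a regular $\mathbf L$ and consider the units of one cell. Integration by parts and Lemma 3 give
$$\int\omega\,\mathbb E_\xi[\Pi\Lambda]=\int\chi\,\mathbb E_\xi\Big[\frac{\gamma\delta}{\tau}\,T\,\Pi\Lambda\Big],\tag{12}$$
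where the integrals are over $(x,y,z)$.

*Step 3: producing $T$ by hidden clusters.* Define $T^\circ$ by (4), with $\lambda$ replaced by $\lambda^\circ=\lambda\mathbb 1\{|\lambda|\le n^\varepsilon\}$. At most $2^dM$ boxes contain units of the cell, and $|S|\le CM$. Since $\lambda$ has all moments,
$$\mathbb E_\xi\max_{\mathbf A}|T-T^\circ|\le CM^2\,\mathbb E|\lambda-\lambda^\circ|\le Cn^{-2}.$$

Within a tiling, $S-S_B=\sum_{B'\ne B}S_{B'}$. Each tiling therefore contributes to $T^\circ$ a sum
$$\sum_{B\ne B'}S_{B'}\,\lambda^\circ(\xi_B)v_B.$$
This is $Cn^\varepsilon M$ times a function $U$ of the form in Lemma 2(ii). We apply that part with $\eta=n^{-\varepsilon}$, so that $\eta^r\le n^{-2}$.

The rest of $T^\circ$ is a sum of $O(M)$ degenerate functions, each depending on at most $r$ treatments and bounded by $Cn^\varepsilon$. We apply Lemma 2(i) to these. By (11), $(\gamma\delta/\tau)T^\circ$ is within $Cn^{-2}$, in $L^1(\Pi)$, of an element of
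$$C(M\delta/\tau)n^{2\varepsilon}\,\mathcal D\subset Cn^{-\varepsilon}\mathcal D\subset\mathcal D.$$
Thus there are $Q^\pm_\theta\in\mathcal C$ such that, uniformly in $(x,y,z)$,
$$\mathbb E_\xi\sum_{\mathbf A}\Big|\frac{\gamma\delta}\tau T\Pi-(Q^+_\theta-Q^-_\theta)\Big|\le Cn^{-2}.\tag{13}$$
The proof of Lemma 2 constructs $Q_\theta^\pm$ as explicit finite mixtures of admissible laws, so they are measurable in $(\theta,\mathbf L)$. For irregular $\mathbf L$, put $Q^\pm_\theta=\Pi$.

*Step 4: two priors.* Treat the cells independently. In each, draw $\xi,\xi'$ from $\varpi$ and toss a fair coin. Choose the density of $(x,y,z)$ and the treatment law from this table.

| | Heads | Tails |
|---|---|---|
| Prior 0 | density $1/8+\omega$, law $\Pi$ | density $\chi$, law $Q_\theta^-$ |
| Prior 1 | density $1/8$, law $\Pi$ | density $\chi$, law $Q_\theta^+$ |

Outcomes are drawn from $\Lambda$. The component of the mixture $Q^\pm_\theta$ is selected by an auxiliary uniform variable, which we regard as part of the prior draw. All prior draws are independent of $\mathbf L$. Given them, the data follow a law satisfying Assumptions 1–3 and the restrictions in (a).

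Given a regular $\mathbf L$, the two mixture laws of $(\mathbf A,Y)$ are products over cells. By (12), their difference in one cell is
$$\frac12\int\chi\,\mathbb E_\xi\Big[\Big\{\frac{\gamma\delta}\tau T\Pi-(Q^+_\theta-Q^-_\theta)\Big\}\Lambda\Big].$$
By (13), this has total variation $O(n^{-2})$. Sum over the $k\le n$ cells and add the probability of an irregular design. The two laws of the whole sample are within $O(1/n)$ in total variation.

*Step 5: separation.* Let $z_j$ be the value of $z$ in cell $j$. Then
$$\psi=\int\mu=\frac{\delta\int\phi_0^2}{k}\sum_{j=1}^kz_j+\zeta,$$
where $\zeta$ collects the terms in $\xi,\xi'$. It has mean zero and variance $O(\tau^2\ell^d)=o(1/n)$.

The prior means of $\psi$ therefore differ by $\Gamma=\tfrac12\gamma\delta\int\phi_0^2$. Both prior variances are $O(\delta^2/k)+o(1/n)=o(\Gamma^2)$.

Given an as-independent estimator, test between the priors by choosing the nearer prior mean. By Step 4, the two error probabilities sum to at least $1-o(1)$. So, under one of the priors, the estimator misses $\psi$ by at least $\Gamma/4$ with probability at least $1/2-o(1)$. Hence
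$$\mathcal R_n^{\rm ind}\ge ch^s=n^{-\kappa-O(\varepsilon)}.$$
As $\varepsilon$ is arbitrarily small, (a) follows.

#### Proof of the upper bound in (c)

We use a multiple cross-fit in the spirit of Newey and Robins (2018), on units that are pairwise nonadjacent. Let $\ell$ be as in Definition 2, and put $R=\lceil c_0^{-1}\log n\rceil$.

*Step 1: folds.* Mark units independently with probability $1/(2D)$. Keep a marked unit if no adjacent unit is marked. Each unit is kept with a known probability of at least $1/(4D)$, so we can thin independently to make this probability exactly $1/(4D)$.

Assign each remaining unit to an evaluation fold or an outcome fold, with probability $1/3$ each, or to one of $R$ propensity folds, with probability $1/(3R)$ each.

Given $\mathbf L$, the fold labels have a dependency graph with neighborhoods of size at most $D^2$. Each fold has inclusion probability at least $c/(D\log n)$. By (1), with overwhelming probability every fold's Gram matrix in every $\ell$-cell, divided by its inclusion probability, satisfies the eigenvalue bounds used in the proof of (b).

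Write $\mathsf P_{\rm ev}$ for the average over the evaluation fold. Given $\mathbf L$, the sum of $\mu(L_i)-\mathsf P_n\mu$ over this fold has mean zero and variance $O(Dn)$. On the event just described, the fold has at least $cn/D$ units. So $\mathsf P_{\rm ev}\mu-\psi$ contributes $O(\sqrt{D^3/n})$ to the risk.

Condition on such covariates and folds. The treatments of the retained units are now mutually independent.

*Step 2: the estimator.* On $\ell$-cells, fit $\hat\mu$ by least squares to the treated units of the outcome fold. Fit $\hat g_j$ by least squares to propensity fold $j$. Put
$$\tilde w=\sum_{t=0}^R\prod_{j=1}^t(1-\hat g_j),\qquad\tilde\psi=\mathsf P_{\rm ev}\{\hat\mu+\tilde wA(Y-\hat\mu)\},$$
and truncate $\tilde\psi$ to $[-1,1]$.

The $\hat g_j$ are independent and bounded by a constant, with means $g+O(\ell^\alpha)$. Summing the geometric series gives
$$\mathbb E\tilde w(L_i)=1/g(L_i)+O(\ell^\alpha+1/n).\tag{14}$$
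With overwhelming probability, all $\hat g_j(L_i)$ lie in $[c_0/2,1]$, so that $0\le\tilde w(L_i)\le2/c_0$. Also $|\tilde w|\le n^C$ always. Therefore $\mathbb E\tilde w(L_i)^2\le C$.

*Step 3: the error.* Define good cells for the outcome fold as in the proof of (b). All cells are good with overwhelming probability. Let $\Delta^\circ=\mathbb E(\hat\mu\mid\mathbf A)-\mu$ on good cells, and let it be zero elsewhere. Then $|\Delta^\circ|\le C\ell^\beta$.

On these overwhelming events, the untruncated error $\tilde\psi-\mathsf P_{\rm ev}\mu$ is the sum of
$$Z=\mathsf P_{\rm ev}\{(1-\tilde wA)\Delta^\circ\}$$
and a linear form in the residuals $A_i\{Y_i-\mu(L_i)\}$. The linear form has $O(n/D)$ coefficients of size $O(D/n)$, and its residuals are conditionally centered and uncorrelated. Its second moment is $O(D/n)$.

For an evaluation unit $i$, the variables $A_i$, $\tilde w(L_i)$ and $\Delta^\circ(L_i)$ are independent. By (14), $|\mathbb EZ|\le C(\ell^s+1/n)$. Different cells contribute independently to $Z$, so $\operatorname{Var}Z\le C\ell^{d+2\beta}=o(1/n)$. Since $\ell^s=n^{-s/d+o(1)}$, this proves (c).

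Finally, $\kappa<s/d$ always, and $\kappa<1/2$ is equivalent to $s(d+2\beta)<d^2$. The last assertion of the theorem follows. ∎

## 3 Applications

We turn to the three kinds of data considered by Balkus et al. (2026).

The results also hold for the average treatment effect, provided the control regression lies in $\mathcal H^\beta$ and satisfies Assumption 2. The upper bounds apply to each arm separately, and the control regression is zero in the lower bound.

### 3.1 Clustered Data

**Corollary 2 (Small clusters).** *Let Assumptions 1–3 hold, where $G$ consists of disjoint clusters of size at most a fixed $D\ge3$.*

*(i) Suppose that $\alpha+\beta>d/2$ and $(\alpha+\beta)(d+2\beta)<d^2$. Then a cross-fit estimator that uses the cluster labels has worst-case error $O(n^{-1/2})$, and no as-independent estimator does.*

*(ii) If $(\alpha+\beta)(d+2\beta)>d^2$, the as-independent estimator $\hat\psi$ has worst-case error $O(n^{-1/2})$.*

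*Proof.* The upper bounds of Theorem 1 apply to this submodel, and the laws used for its lower bound belong to it. ∎

Take $\alpha=\beta=2$ and $d=7$. The cluster labels then permit root-$n$ estimation, while the best exponent without them is $36/77$. In the region of part (i), double cross-fitting with random folds cannot be uniformly root-$n$ consistent, however its learners are chosen or undersmoothed. The same is true of higher-order influence function estimators.

The oracle estimator gives no sign of this loss. Under every law in the lower bound, the summands of $\mathsf P_nf$ are uncorrelated, because covariates are independent and outcome residuals are conditionally independent and centered. Its variance is exactly what it would be with independent units.

### 3.2 Network and Spatial Data

Suppose units are correlated only when they are adjacent or share a neighbor in a network of maximum degree $n^{o(1)}$. Then $D=n^{o(1)}$, and the upper bounds of Theorem 1 apply under its assumptions.

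Spatial data are often recorded on a regular grid. In that case correlated pairs are enough for the lower bound.

**Corollary 3 (Pairs on a grid).** *Let $L_1,\dots,L_n$ be the centers of a partition of $[0,1]^d$ into $n$ equal cubes, and let the target be $\mathsf P_n\mu$. Retain the conditions on $g$ and $\mu$ and Assumptions 2–3, with $2\le D=n^{o(1)}$. Then the conclusions of Theorem 1 hold, and the lower bound uses only clusters of at most two units.*

*Proof.* The normalized Gram matrices of the cells are Riemann sums, so the required eigenvalue bounds hold deterministically. The upper bounds follow as before.

In the lower bound, the design is regular and each box contains at most one unit. A degenerate function of one treatment is zero, so $\rho_B=\rho_B'=0$. Each factor in the proof of Lemma 2(ii) involves at most two units.

It remains to check separation. The grid averages of the smooth bumps $\phi$ and $\phi^2$ differ from their integrals by less than any power of $1/(nh^d)$, by Poisson summation. The term $\zeta$ has mean zero and variance $O(\tau^2/n)$. Step 5 is otherwise unchanged. ∎

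### 3.3 Time Series Data

**Corollary 4 (Finite-range dependence).** *Fix a lag $q$. Suppose that the covariates are $q$-dependent, that the treatments are $q$-dependent given $\mathbf L$, and that outcomes more than $q$ apart are uncorrelated given $(\mathbf L,\mathbf A)$. Let Assumptions 1–2 hold with $D=\max(3,2q+1)$, and let $(\alpha+\beta)(d+2\beta)>d^2$. If $\sqrt n(\mathsf P_nf-\psi)$ converges in distribution, then $\sqrt n(\hat\psi-\psi)$ has the same limit.*

*Proof.* Assumption 3 holds for the graph that joins times at most $q$ apart. Since $\kappa>1/2$, Theorem 1(b) gives $\sqrt n(\hat\psi-\mathsf P_nf)\to0$ in mean. ∎

Assumption 2 generally fails if past outcomes affect later treatments. We also make no lower bound claim for this subclass, in which the time order reveals the graph.

## 4 Concluding Remarks

Under Assumptions 1–3, the curve $(\alpha+\beta)(d+2\beta)=d^2$ decides whether knowledge of the correlation structure improves the minimax exponent. Above it, a suitable estimator that ignores correlation matches the oracle. This region contains the whole product-rate regime, which supports the outlook of Balkus et al. (2026). It does not show that random folds are valid for arbitrary learners. Below the curve, folds built from the graph outperform every as-independent method by a power of $n$ in the worst case.

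It is well known that correlated errors can be mistaken for a rough trend (Opsomer et al., 2001). The expansion over hidden matchings in Lemma 2 also resembles calculations for the broken sample problem (Bai and Hsing, 2005). The additional step here is Lemma 3, which lets correlation among treatments alone conceal a change in the mean outcome.

Several questions remain open. We identify the exponent but not the $n^{o(1)}$ factor, so we do not settle root-$n$ estimation on the curve itself. Our estimators use the smoothness indices and a bound on neighborhood size, and we do not address variance estimation. We do not treat polynomially large neighborhoods, or clusters of two with random covariates. Finally, the lower bound uses clusters and correlations that vary irregularly with the covariates. Restricting them could lower the price of ignoring correlation.
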